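# Jamming of a level set method for topology optimization at large contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level set method driven by the topological derivative, applied to the control of the Poisson–Dirichlet problem in a convex polygon by a source with values $0$ and $\beta$. Consider any Lipschitz target and nonnegative volume cost for which the empty design is not optimal, and let $\beta$ be large. We prove that on every sufficiently fine quasi-uniform mesh there is a nonempty open set of level set functions, depending on the mesh, from which the method jams under every monotone step size rule. The optimality gap is bounded below independently of the mesh and of $\beta$. For the undiscretized method with optimal steps, an accumulation point $\psi$ is stationary along the regular part of its interface if the area of $[|\psi|\le s]$ is $o(s^{1/3})$. This is false with $O(s^{1/3})$.

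*Mathematics Subject Classification.* 49M05, 49M25, 49Q10, 49Q12.

*Key words and phrases.* topology optimization, level set method, topological derivative, line search, jamming.

## 1. Introduction

The method of Amstutz and Andrä [2] represents a design by the sign of a function $\psi$. Each iteration moves $\psi$ towards the topological derivative $g_\psi$, by an amount fixed through a line search on the objective. A single update can therefore displace interfaces and create new ones.

Amstutz [1] analyzed the method for a binary source in the Poisson equation, with optimal steps. His Theorem 7.1 has two parts. If an accumulation point $\psi$ has a nondegenerate interface, then $g_\psi$ vanishes on it. If moreover $-g_\psi/\psi$ has a single maximum, nondegenerate and away from the interface, then the design is optimal. He notes that the latter hypothesis is not sharp, and that accumulation points always exist after discretization. Since the objective is convex in the source and degenerate interfaces are exceptional, one may hope that the discrete method succeeds from almost every starting point.

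Later work has interpreted and modified the method. Gangl and Gfrerer [8] derived exact discrete sensitivities. Blauth and Sturm [4] proposed gradient and quasi-Newton variants, and reported computations on a related problem in which the angle between $\psi$ and $g_\psi$ stays large. Schulz [12] identified the method as a sharp limit of mirror descent. Wachsmuth [13] obtained minimizing sequences with a different algorithm, which selects the set to be modified directly. We know of no earlier proof that the method of [1] can fail from an open set of starting points.

We work with Dirichlet conditions in a convex polygon, a Lipschitz target, a nonnegative volume cost and source values $0$ and $\beta$. The search direction is $g_\psi$ itself, without reinitialization, as in the computations of [1]. Our results are the following.

1. *The discrete method jams on open sets.* Suppose that the empty design is not optimal and that $\beta$ is large. On every sufficiently fine quasi-uniform mesh there is an open set, depending on the mesh, from which no monotone step size rule does appreciably better than a single point source. Yet the search direction is a strict descent direction at every iterate (Theorem 7.1). On non-obtuse meshes, and for a mesh-dependent open set of data, this happens with the initial guess and the line search of [1] (Corollary 8.1).
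2. *The threshold for geometrical optimality is the exponent $1/3$.* With optimal steps, $g_\psi$ vanishes on the regular part of the interface of an accumulation point as soon as $[|\psi|\le s]$ has area $o(s^{1/3})$ (Theorem 6.1). For all data as in item 1, this fails for a smooth $\psi$ with a single degenerate zero, where that area is $O(s^{1/3})$ (Theorem 6.2).
3. *The hypothesis for topological optimality can be weakened but not removed.* At a nondegenerate accumulation point, it suffices that the maximizers of $-g_\psi/\psi$ have zero area and meet the interface in zero length (Theorem 6.1). The condition on the length cannot be dropped (Proposition 6.3).

Jamming of steepest descent on nonsmooth convex functions is classical; see Wolfe [14] and, for examples stable under perturbation of the starting point, Asl and Overton [3]. Here the objective is quadratic, and the obstruction comes from the map from level set functions to designs. Where $\psi$ is very flat, a short step switches a large region, and the quadratic cost of the switch exceeds the gain predicted by $g_\psi$. We arrange that the short steps which remain acceptable make $\psi$ still flatter on one triangle. The measure condition in item 2 is of a type familiar in bang-bang control (see, e.g., [7]).

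Sections 2 and 3 present the problem and the algorithm. A critical design is built in Section 4, and the objective along its search direction is estimated in Section 5. Sections 6 and 7 treat the undiscretized and the discrete method. Section 8 contains examples, and the finite element estimates are gathered in an appendix.

## 2. Problem statement

Let $D\subset\mathbb R^2$ be a bounded convex polygon, $y^\dagger$ a Lipschitz function on $\bar D$, $\nu\ge0$ and $\beta>0$. We write $|E|$ for the area of a set, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L^2(D)$. Let $Sf\in H^1_0(D)$ solve $-\Delta y=f$. A *design* is a measurable function $u:D\to\{0,\beta\}$, and the problem is to minimize over designs

$$j(u)=\frac12\|Su-y^\dagger\|^2+\nu\int_D u\,dx. \tag{2.1}$$

This is the problem of [1] with $u^+=0$, $u^-=\beta$ and $\Gamma_D=\partial D$.

By elliptic regularity in convex polygons [6, 10], $S$ is bounded from $L^2$ to $H^2\subset C^{0,1/2}(\bar D)$, from $L^\infty$ to $C^1(\bar D)$, and from $H^1$ to $H^\sigma$ for some $\sigma>2$, which we fix. By duality, $S$ maps finite measures boundedly into $L^2$, and $x\mapsto S\delta_x$ is continuous into $L^2$. Thus $j$ is defined on finite measures. With the sensitivity $g_u=\nu+S(Su-y^\dagger)$, we have

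$$j(v)-j(u)=\int_D g_u\,(v-u)+\frac12\|S(v-u)\|^2. \tag{2.2}$$

**Assumption 2.1.** The function $g_0=\nu-Sy^\dagger$ is negative somewhere in $D$.

By (2.2), this says exactly that the empty design is not optimal. Our lower bounds involve two numbers that do not depend on $\beta$:

$$j_1=\inf\{j(m\delta_x): m\ge0,\ x\in D\},\qquad j_\infty=\inf\{j(v): v\in L^\infty(D),\ v\ge0\}.$$

Lemma 4.1 will show that $j_\infty<j_1$ under Assumption 2.1.

## 3. Description of the algorithm

For $\psi\in C(\bar D)$, set $u_\psi=\beta\mathbf 1_{[\psi<0]}$, $j(\psi)=j(u_\psi)$ and $g_\psi=g_{u_\psi}$. These are unchanged when $\psi$ is multiplied by a positive number. Up to such a factor, the rotation on the unit sphere used in [1] reads

$$\psi_{n+1}=\psi_n+t_ng_{\psi_n},\qquad t_n\in[0,\infty], \tag{3.1}$$

where $t_n=\infty$ means $\psi_{n+1}=g_{\psi_n}$; see [1, (5.3)]. Let $\tilde j\le j$ be the lower semicontinuous regularization of $j$ on $H^\sigma(D)$. A step is *optimal* if it minimizes $\tilde j$ among the nonzero functions of the form (3.1).

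We denote by $\mathcal G$ the set of $\psi\in H^\sigma(D)$ that have no zero on $\partial D$ and satisfy $\nabla\psi\ne0$ on $[\psi=0]$.

For the discrete method, consider a quasi-uniform family of conforming triangulations with maximal diameter $h$. Let $X_h$ be the space of continuous piecewise affine functions, and $S_h$ the Galerkin approximation of $S$ in $X_h\cap H^1_0(D)$. As in [1], integrals are exact:

$$j_h(u)=\frac12\|S_hu-y^\dagger_h\|^2+\nu\int_Du\,dx,\qquad g^h_u=\nu+S_h(S_hu-y_h^\dagger)\in X_h .$$

We allow any targets with $\|y_h^\dagger-y^\dagger\|=O(h^2)$, in particular $y_h^\dagger=y^\dagger$. Identity (2.2) holds for $j_h$, $g^h$ and $S_h$. The value $h=0$ will stand for the undiscretized problem.

Unless stated otherwise, the positive constants $c,C$ are independent of $\beta$ and $h$. The phrase "for $\beta$ large and $h$ small" means for $\beta\ge\beta_0$ and $h\le h_0(\beta)$.

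Given $\psi$ and $t>0$, let $g=g^h_\psi$ and $\Delta_t=[u_{\psi+tg}\ne u_\psi]$. On $\Delta_t$ we have $|\psi|\le t|g|$ and $g\,(u_{\psi+tg}-u_\psi)=-\beta|g|$. Hence (2.2) and (A.2) give

$$j_h(\psi+tg)-j_h(\psi)\le-\beta\int_{\Delta_t}|g|\,dx+C\beta^2|\Delta_t|^2. \tag{3.2}$$

We call $v$ *compatible* with $\psi$ if, almost everywhere, $0\le v\le\beta$, $v=\beta$ on $[\psi<0]$ and $v=0$ on $[\psi>0]$.

**Lemma 3.1.** *Let $h\ge0$ and let $\psi_k\to\psi$ uniformly. Along a subsequence, $j_h(\psi_k)\to j_h(v)$ for some $v$ compatible with $\psi$. If $|[\psi=0]|=0$, then $u_{\psi_k}\to u_\psi$ in $L^2$.*

*Proof.* The functions $u_{\psi_k}$ converge pointwise to $u_\psi$ on $[\psi\ne0]$, so their weak limit points in $L^2$ are compatible with $\psi$. Since $S_h$ is compact, $j_h$ is weakly sequentially continuous. The last claim follows by dominated convergence. ☐

In particular, $\tilde j(\psi)=j(v)$ for some compatible $v$, and $\tilde j(\psi)=j(\psi)$ when $|[\psi=0]|=0$.

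**Lemma 3.2.** *Let $\varepsilon>0$. For $\beta$ large, some smooth $\psi$ satisfies $j(\psi)<j_\infty+\varepsilon$. For $\beta$ large and $h>0$ small, $\inf_{X_h}j_h<j_\infty+\varepsilon$.*

*Proof.* Take a bounded $v\ge0$ with $j(v)<j_\infty+\varepsilon$. If $\beta>\|v\|_\infty$, then $v$ is a weak limit of designs $\beta\mathbf 1_\Omega$, where $\Omega$ is a finite union of discs with disjoint closures in $D$. Choose one with $j(\beta\mathbf 1_\Omega)<j_\infty+\varepsilon$, and a smooth $\psi$ with $[\psi<0]=\Omega$ and $[\psi=0]=\partial\Omega$. By Lemma 3.1 and (A.1), its nodal interpolants satisfy $j_h(I_h\psi)\to j(\psi)$. ☐

## 4. Construction of a critical design

Assumption 2.1 is in force in Sections 4 and 5. We seek a design whose sensitivity has a local maximum, of value zero, in the void.

### 4.1. Point sources

Let $K(x,y)=(S\delta_x,S\delta_y)$ be the kernel of $S^2$. We have

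$$K(x,y)=\frac1{8\pi}|x-y|^2\log|x-y|+k(x,y),\qquad k\in C^\infty(D\times D). \tag{4.1}$$

Indeed, the first term is the fundamental solution of $\Delta^2$, so $k$ solves the elliptic equation $(\Delta_x^2+\Delta_y^2)k=0$. In particular $K\in C^1(D\times D)$. Also $g_0\in C^2(D)$, by Schauder theory.

**Lemma 4.1.** *We have $j_\infty<j_1<j(0)$. The value $j_1$ is attained by some $m_0\delta_{x_0}$ with $m_0>0$ and $x_0\in D$, and*

$$g_0(x_0)+m_0K(x_0,x_0)=0,\qquad \nabla g_0(x_0)+m_0\nabla_xK(x_0,x_0)=0. \tag{4.2}$$

*Proof.* Since $j(m\delta_x)=j(0)+mg_0(x)+\frac12m^2K(x,x)$, we must maximize the continuous function

$$R(x)=\max(0,-g_0(x))\,K(x,x)^{-1/2},$$

which is not identically zero. We show that $R$ tends to zero at each $\bar x\in\partial D$.

Let $z=Sy^\dagger$. Then $-g_0\le z$, $|\nabla z|\le C$ and $|z(x)|\le C|x-\bar x|$. Put $\xi_L(x)=\xi(L^{-1}\log|x-\bar x|)$, where $\xi$ is smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Integration in polar coordinates gives $\|\Delta(\xi_Lz)\|\le CL^{-1/2}$ for $L\ge1$. For $x$ close to $\bar x$,

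$$z(x)=(S\delta_x,-\Delta(\xi_Lz))\le CL^{-1/2}K(x,x)^{1/2}.$$

Since $L$ is arbitrary, $R(x)\to0$. Hence $j_1$ is attained, $j_1<j(0)$, and (4.2) is the first order condition.

By (4.1) and (4.2), the sensitivity of $m_0\delta_{x_0}$ equals $\frac{m_0}{8\pi}r^2\log r+O(r^2)$, where $r=|x-x_0|$. It is negative for small $r>0$. Adding a small mass at such a point lowers $j$ below $j_1$. Mollifying the two masses gives $j_\infty<j_1$. ☐

From now on $r=|x-x_0|$. Let $e_1,e_2,e_3$ be unit vectors with sum zero. For $d>0$ and $\mathbf m\in\mathbb R^3$, set

$$a_i=x_0+de_i,\qquad \mu_{\mathbf m}=\sum_{i}m_i\delta_{a_i},\qquad \Lambda\mathbf m=\sum_i m_i\big(K(x_0,a_i),\nabla_xK(x_0,a_i)\big)\in\mathbb R^3 .$$

**Lemma 4.2.** *For small $d$ the map $\Lambda$ is invertible. The solution of $\Lambda\bar{\mathbf m}=-(g_0(x_0),\nabla g_0(x_0))$ satisfies $\bar m_i\to m_0/3$ as $d\to0$. For small $d$, the sensitivity $q$ of $\mu_{\bar{\mathbf m}}$ satisfies*

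$$D^2q\le-2I\ \text{ in }\bar B(x_0,2d)\setminus\{a_1,a_2,a_3\},\qquad q\le-r^2\ \text{ in }\bar B(x_0,2d).$$

*Proof.* Let $K_0=K(x_0,x_0)>0$ and $K_1=\nabla_xK(x_0,x_0)$. By (4.1),

$$K(x_0,a_i)=K_0+O(d),\qquad \nabla_xK(x_0,a_i)=K_1+\frac{d\log(1/d)}{4\pi}e_i+O(d).$$

By (4.2), the system reads $\Lambda\bar{\mathbf m}=m_0(K_0,K_1)$. Subtract $K_1/K_0$ times its first equation from the last two, and rescale. This gives

$$\sum_i\bar m_i(1+o(1))=m_0,\qquad\sum_i\bar m_i(e_i+o(1))=0 .$$

The limit system is invertible, with solution $\bar m_i=m_0/3$.

Next, $D^2q(x)=\frac1{4\pi}\sum_i\bar m_i\log|x-a_i|\,I+O(1)$ uniformly in $d$, and $|x-a_i|\le3d$. This proves the bound on $D^2q$. Finally $q(x_0)=0$ and $\nabla q(x_0)=0$, so the bound on $q$ follows by integration along rays and continuity. ☐

Let $0<\varepsilon<(j(0)-j_1)/2$. We fix $d$ so small that Lemma 4.2 applies, that $\bar m_i>0$, that $|j(\mu_{\bar{\mathbf m}})-j_1|<\varepsilon$, and that the closure of $B=B(x_0,2d)$ lies in $D\cap[g_0<0]$. We put $B_0=B(x_0,d/4)$ and $B_i=B(a_i,d/4)$.

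### 4.2. The level set function

Fix $\varphi\in C^\infty(\bar D)$ that is positive except at $x_0,a_1,a_2,a_3$, and equals $r^6$ in $B(x_0,d/3)$, $|x-a_i|^2$ in $B(a_i,d/3)$, and $1$ outside $B(x_0,3d/2)$. Fix cutoffs $\xi_i\in C_c^\infty(B(a_i,d/2))$ with values in $[0,1]$, equal to $1$ in $B(a_i,d/3)$. Let $M$ be a closed ball centered at $\bar{\mathbf m}$ in the open positive octant. For $\mathbf m\in M$, set

$$\psi_{\mathbf m}=\varphi-\sum_i\rho_i^2\xi_i,\qquad \rho_i^2=\frac{m_i}{\pi\beta}.$$

If $h=0$, let $\Psi=\psi_{\mathbf m}$ and $T=\{x_0\}$. If $h>0$, let $T$ be a closed mesh triangle containing $x_0$, and let $\Psi\in X_h$ vanish at the vertices of $T$ and agree with $\psi_{\mathbf m}$ at all other nodes. For $\beta$ large and $h$ small,

$$\Psi\ge-C/\beta\ \text{ in }D,\qquad\Psi\ge c\ \text{ outside }B_0\cup\dots\cup B_3,\qquad\Psi=1\ \text{ outside }B, \tag{4.3}$$

$$\Psi\ge0\ \text{ in }B_0,\qquad cr^6\le\Psi\le Cr^6\ \text{ in }B_0\cap[r\ge3h]. \tag{4.4}$$

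In $B_i$, $i\ge1$, write $\rho=|x-a_i|$. Then $\Psi=\rho^2-\rho_i^2+O(h^2)$, so $\Psi\ge0$ implies $\rho\ge\rho_i/2$. Moreover $\partial_\rho\Psi=2\rho+O(h)\ge\rho$ for $\rho\ge\rho_i/2$. Polar coordinates give

$$|B_i\cap[0\le\Psi\le s]|\le2\pi s\qquad(s\ge0,\ i=1,2,3). \tag{4.5}$$

For $h>0$, every triangle other than $T$ that meets $B_0$ has a vertex where $\Psi>0$. In all cases, therefore, $|[\Psi=0]\setminus T|=0$.

The next lemma selects the design inside $T$ when $h>0$. The subscript $T$ refers to $L^2(T)$, and $P$ is the orthogonal projection of $L^2(T)$ onto the affine functions.

**Lemma 4.3.** *There exist $\delta>0$ and an affine function $\phi$ with $\|\phi\|_T=1$ such that $0<|T\cap[\phi<0]|<|T|/4$ and, for every affine $\chi$,*

$$\|Pw\|_T^2\ge2\delta\,(\phi,w)_T,\qquad\text{where } w=\mathbf 1_{[\chi<0]}-\mathbf 1_{[\phi<0]}. \tag{4.6}$$

*Moreover $(\phi,w)_T>0$ unless $\chi$ is a positive multiple of $\phi$.*

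*Proof.* The set $Z=\{Pv-\frac18:0\le v\le1\}$ is a compact convex neighborhood of $0$ in the space of affine functions. For $\chi\ne0$, the unique minimizer of $(\chi,\cdot)_T$ over $Z$ is $z_\chi=P\mathbf 1_{[\chi<0]}-\frac18$. Thus $z_\chi\in\partial Z$. This also holds for $\chi=0$, since $z_0=z_1$.

Let $-\delta\phi$, with $\delta>0$ and $\|\phi\|_T=1$, be a point of $\partial Z$ nearest to $0$. The ball of radius $\delta$ lies in $Z$, so a supporting plane of $Z$ at this point is orthogonal to $\phi$. Hence $z_\phi=-\delta\phi$. Expanding $\|z_\phi+Pw\|_T^2=\|z_\chi\|_T^2\ge\delta^2$ gives (4.6).

If $[\chi<0]$ cuts off a corner of $T$ of small area $s$, then $\|z_\chi\|_T^2=|T|/64-s/4+O(s^2)$. Thus $\delta^2<|T|/64$, and

$$\big|\,|T\cap[\phi<0]|-|T|/8\,\big|=|(z_\phi,1)_T|<|T|/8 .$$

Finally, $\phi w=|\phi w|$. Since $\phi$ changes sign in $T$, $w$ vanishes almost everywhere in $T$ only if $\chi$ is a positive multiple of $\phi$. ☐

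For affine $\chi$, put $U_\chi=u_\Psi+\beta\mathbf 1_{T\cap[\chi<0]}$. Our critical design is $U=U_\phi$ if $h>0$, and $U=u_\Psi$ if $h=0$.

### 4.3. Choice of the masses

**Proposition 4.4.** *For $\beta$ large and $h\ge0$ small, one can choose $\mathbf m\in M$ so that $|j_h(U)-j_1|<\varepsilon$ and $g=g_U^h$ satisfies*

$$-C(r+h)^2\le g\le-\tfrac14r^2+Ch^2\ \text{ in }B_0,\qquad g\le-c\ \text{ in }\bar B\setminus B_0,\qquad|g|\le C\ \text{ in }D. \tag{4.7}$$

*If $h>0$, then in addition $g=-\lambda\phi$ on $T$ for some $\lambda>0$, and*

$$j_h(U_\chi)>j_h(U)\quad\text{for every affine $\chi$ that is not a positive multiple of }\phi. \tag{4.8}$$

*Proof.* (1) Let $h>0$. For $w$ supported in $T$, the function $S_hw$ depends only on $Pw$. It vanishes only if $Pw=0$, because the vertices of $T$ are interior nodes. Thus $\|S_hw\|\ge c_h\|Pw\|_T$ for some $c_h>0$. We fix, independently of $\mathbf m$,

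$$0<\lambda<\beta c_h^2\delta\qquad\text{with}\qquad\lambda\|\phi\|_{W^{1,\infty}(T)}\le h^2.$$

If $g=-\lambda\phi$ on $T$, then (2.2) and (4.6) give $j_h(U_\chi)-j_h(U)\ge\beta(\beta c_h^2\delta-\lambda)(\phi,w)_T$. This implies (4.8).

(2) Let $h\le\beta^{-2}$. Below, $o(1)$ refers to $\beta\to\infty$, uniformly in $h$ and in $\mathbf m\in M$. The design $u_\Psi$ consists of three parts, of masses $m_i+o(1)$, supported within distance $o(1)$ of the points $a_i$. Hence $Su_\Psi=S\mu_{\mathbf m}+o(1)$ in $L^2$. By this and (4.1), the undiscretized sensitivity $\bar g=g_{u_\Psi}$ satisfies

$$\bar g=g_{\mu_{\mathbf m}}+o(1)\quad\text{in }C(\bar D)\text{ and in }C^2(\bar B(x_0,d/2)). \tag{4.9}$$

For $h>0$ we have $g-\bar g=(S_h-S)(Su_\Psi-y^\dagger)+S_hf$, where

$$f=(S_h-S)u_\Psi+S_h(U-u_\Psi)+y^\dagger-y_h^\dagger.$$

By (A.1) and (A.2), $\|f\|\le C\beta h^2$. Therefore (A.1), (A.2), (A.4) and (4.9) give

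$$\|g-\bar g\|_{L^\infty(D)}+\|g-\bar g\|_{W^{1,\infty}(B_0)}\le Ch+C\beta h^{3/2}\le Ch. \tag{4.10}$$

(3) Let $F(\mathbf m)\in\mathbb R^3$ consist of the value and gradient at $x_0$ of the affine function $(g+\lambda\phi)|_T$, or of $g$ itself if $h=0$. The map $F$ is continuous: $\mathbf m$ affects $U$ only in $B_1\cup B_2\cup B_3$, where $[\Psi=0]$ has zero area. By (4.9) and (4.10),

$$F(\mathbf m)=\Lambda(\mathbf m-\bar{\mathbf m})+o(1).$$

Brouwer's theorem, applied to $\mathbf m\mapsto\mathbf m-\Lambda^{-1}F(\mathbf m)$ on $M$, provides a zero $\mathbf m=\bar{\mathbf m}+o(1)$ of $F$.

For this choice, $g=q+o(1)$ uniformly and $j_h(U)=j(\mu_{\bar{\mathbf m}})+o(1)$. This gives all the claims except the bounds in $B_0$. There we have $-CI\le D^2\bar g\le-I$. Also $|g(x_0)|\le h^2$ and $|\nabla\bar g(x_0)|\le Ch$. Taylor's formula for $\bar g$ and (4.10) yield

$$-Cr^2-Ch(r+h)\le g\le-\tfrac12r^2+Ch(r+h)\quad\text{in }B_0,$$

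and (4.7) follows. ☐

## 5. Variation of the objective functional along the search direction

We keep $\Psi$, $U$ and $g$ from Proposition 4.4, and apply (A.3) with a fixed nonnegative cutoff equal to $1$ on $B$.

**Lemma 5.1.** *Let $s>0$. For $\beta$ large and $h\ge0$ small, every $v$ with $0\le v\le\beta$ and $|B\cap[v=\beta]|\ge s$ satisfies $j_h(v)>j(0)+1$.*

*Proof.* By (A.3), $\beta s\le C(\|S_hv\|+h\beta|D|)$. Thus $\|S_hv\|\ge c\beta s$ for small $h$. Since $\nu\ge0$, we have $j_h(v)\ge\frac12\|S_hv-y_h^\dagger\|^2$, which is large with $\beta$. ☐

**Proposition 5.2.** *For $\beta$ large and $h\ge0$ small, the following holds. If $\alpha\in(0,\pi]$ and $v$ is compatible with $\cos\alpha\,\Psi+\sin\alpha\,g$, then $j_h(v)>j_h(U)$. For $h=0$, the same is true with $g_0$ in place of $g$.*

*Proof.* By (4.4) and (4.7), there is $C_0\ge3$ such that $cr^6\le\Psi\le Cr^6$ and $cr^2\le-g\le Cr^2$ in $B_0\cap[r>C_0h]$. For $t>0$, put $\ell=h+t^{1/4}$. With suitable constants $c_1,C_1$, we have in $B_0$

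$$\Psi+tg<0\ \text{ if }C_0h<r<c_1t^{1/4},\qquad\Psi+tg>0\ \text{ if }r>C_1\ell. \tag{5.1}$$

By (4.3), we can fix $t_0\in(0,1)$, independent of $\beta$ and $h$, such that $c_1t_0^{1/4}\le d/4$ and $\Psi+tg>0$ outside $B_0\cup\dots\cup B_3$ for all $t\le t_0$.

If $\alpha\ge\arctan t_0$, then $\cos\alpha\,\Psi+\sin\alpha\,g<0$ on the annulus $C_0h<r<c_1t_0^{1/4}$. Its area is bounded below, so Lemma 5.1 gives $j_h(v)>j(0)+1>j_h(U)$.

Otherwise, let $t=\tan\alpha<t_0$ and $w=v-U$. Then $w$ vanishes outside the four discs, and inside them it behaves as follows.

- In $B_i$, $i\ge1$, we have $g<0$. Thus $w\ge0$, and $w$ vanishes outside $[0\le\Psi\le Ct]$. By (4.5), this set has area at most $Ct$.
- In $B_0\setminus T$ we have $U=0$, so $w\ge0$. By (5.1), $w=\beta$ for $C_0h<r<c_1t^{1/4}$ and $w=0$ for $r>C_1\ell$.
- If $h>0$, then $\Psi+tg=-t\lambda\phi$ on $T$. Hence $w=\beta\operatorname{sign}\phi$ on $T$, and $\int_Tw\ge\beta|T|/2$ by Lemma 4.3.

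Since $|T|\ge ch^2$, it follows that

$$2\int_Dw\ \ge\ \|w\|_{L^1}\ \ge\ \beta\Big(|T|+\pi\big(c_1^2t^{1/2}-C_0^2h^2\big)_+\Big)\ \ge\ c\beta\ell^2 .$$

For small $h$, (A.3) therefore gives $\|S_hw\|\ge c\beta\ell^2$. On the other hand, (4.7) gives $|\int_Dgw|\le C\beta(\ell^4+t)\le C\beta\ell^4$. By (2.2),

$$j_h(v)-j_h(U)\ge(c\beta^2-C\beta)\,\ell^4, \tag{5.2}$$

which is positive for large $\beta$.

Finally, let $h=0$ and take the direction $g_0$. It is bounded in $D$ and at most $-c$ in $B$. Hence (5.1) holds for $\Psi+tg_0$ with $t^{1/6}$ in place of $t^{1/4}$. The same argument applies with $\ell=t^{1/6}$: the linear term in (2.2) is still $\int_D gw$, and still $t\le\ell^4$. ☐

## 6. Accumulation points of the algorithm

In this section $h=0$. We first weaken the hypotheses of [1, Theorem 7.1], for arbitrary $\beta>0$. The passage to the limit at the start of the proof is the one used there.

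**Theorem 6.1.** *Let $\psi$ be an accumulation point in $H^\sigma(D)$ of the normalized iterates (3.1), with optimal steps.*

1. *If $|[|\psi|\le s]|=o(s^{1/3})$ as $s\to0$, then $g_\psi(x)=0$ at every $x\in D$ with $\psi(x)=0$ and $\nabla\psi(x)\ne0$.*
2. *If $\psi\in\mathcal G$, then $\zeta=-g_\psi/\psi$ extends continuously to $\bar D$. Let $\mathcal M$ be its set of maximizers. If $|\mathcal M|=0$ and $\mathcal H^1(\mathcal M\cap[\psi=0])=0$, then $u_\psi$ is a global minimizer of (2.1).*

*Proof.* Constants may depend on $\beta$ and $\psi$ in this proof. In both cases $|[\psi=0]|=0$. Hence $|[\psi+tg_\psi=0]|=0$ for all but countably many $t>0$, and we consider only such $t$. The sequence $\tilde j(\psi_n)$ is nonincreasing and $\tilde j$ is lower semicontinuous. Along a subsequence converging to $\psi$, we thus have

$$j(\psi)=\tilde j(\psi)\le\tilde j(\psi_{n+1})\le j(\psi_n+tg_{\psi_n})\longrightarrow j(\psi+tg_\psi),$$

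by Lemma 3.1. Put $A_t=|\Delta_t|$ and $I_t=\int_{\Delta_t}|g_\psi|$. Then (3.2) gives

$$I_t\le CA_t^2. \tag{6.1}$$

Also, since $t|g_\psi|\ge|\psi|$ on $\Delta_t$,

$$|\Delta_t\cap[|\psi|\le s]|\le\frac{A_t}2\quad\Longrightarrow\quad I_t\ge\frac{sA_t}{2t}. \tag{6.2}$$

(1) Suppose that $g_\psi(x)\ne0$ at a regular zero $x$. Near $x$, the set $\Delta_t$ contains a strip of width $ct$ on one side of the interface. Thus $I_t\ge ct$ for small $t$. Moreover $A_t\to0$ as $t\to0$. For any fixed $N>0$, the hypothesis allows us to take $s=NA_t^3$ in (6.2) once $t$ is small. Multiplying the two lower bounds gives $I_t^2\ge cNA_t^4/2$. This contradicts (6.1) for large $N$.

(2) For $\psi\in\mathcal G$ we have $|[|\psi|\le s]|=O(s)$. By (1), $g_\psi$ vanishes on $[\psi=0]$, and $\zeta$ is then continuous by [1, Lemma 6.2]. If $\max\zeta\le0$, then $\psi g_\psi\ge0$, and (2.2) shows that $u_\psi$ is optimal.

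Suppose instead that $\max\zeta=1/t_*>0$. For $t>t_*$, $\Delta_t$ equals $[\zeta>1/t]$ up to a null set. Hence $A_t>0$, and $A_t\to|\mathcal M|=0$ as $t\downarrow t_*$. Given $\eta>0$, choose a continuous $f\ge0$, equal to $1$ near $\mathcal M$, with

$$\int_{[\psi=0]}\frac f{|\nabla\psi|}\,d\mathcal H^1<\eta.$$

The coarea formula (see [1, Corollary A.5]) gives $\int_{[|\psi|\le s]}f\le3\eta s$ for small $s$. For $t$ close to $t_*$ we have $f=1$ on $[\zeta>1/t]$, so we may take $s=A_t/(6\eta)$ in (6.2). Then $I_t\ge A_t^2/(12\eta t)$. This contradicts (6.1) for small $\eta$. ☐

The first statement is sharp for every target satisfying Assumption 2.1.

**Theorem 6.2.** *Let Assumption 2.1 hold, let $\varepsilon>0$, and let $\beta$ be large. There is a positive $\psi_0\in H^\sigma(D)$ from which all optimal steps are unique and give, up to normalization, $\psi_n=\Psi$ for all $n\ge1$. The function $\Psi\in C^\infty(\bar D)$ has the following properties.*

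1. *Its zero set consists of one point and three circles. On the circles, $\nabla\Psi\ne0$ and $g_\Psi<0$.*
2. *$|[|\Psi|\le s]|=\pi s^{1/3}+O(s)$ as $s\to0$.*
3. *$j(\Psi)>j_1-\varepsilon$, whereas some design has objective below $j_\infty+\varepsilon$.*

*Proof.* We may decrease $\varepsilon$ and take $\Psi$ from Proposition 4.4 with $h=0$. The three properties follow from the construction and Lemma 3.2.

Let $\psi_0=\Psi-\tau g_0$, with $\tau=1/(2\|g_0\|_\infty)$. By (4.3), $\psi_0\ge1/2$ outside $B$ and $\psi_0\ge c-C/\beta>0$ in $B$. The initial design is therefore empty, and the first search line consists of the functions $\Psi+sg_0$, $s\in[-\tau,\infty]$.

Let $v$ be compatible with such a function. If $s>0$, then $j(v)>j(U)$ by Proposition 5.2. If $s<0$, then $v\le U$ and $v\ne U$. Since $g<0$ on the support of $U$, (2.2) again gives $j(v)>j(U)$. By Lemma 3.1, $s=0$ is the unique minimizer of $\tilde j$, so $\psi_1=\Psi$. By Proposition 5.2 and Lemma 3.1, the unique optimal step from $\Psi$ is zero. ☐

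In the second statement of Theorem 6.1, the condition on the length cannot be omitted.

**Proposition 6.3.** *For large $\beta$, there exist a Lipschitz target, a number $\nu>0$ and a smooth $\psi\in\mathcal G$ with the following properties. The sensitivity $g_\psi$ is smooth, it vanishes on $[\psi=0]$, and $\mathcal M=[\psi=0]$. The design $u_\psi$ is not a local minimizer in $L^1$. Nevertheless the step $t=0$ is optimal at $\psi$, and no sequence of optimal steps from $\psi$ changes the design.*

*Proof.* Assume $\bar B(0,2R)\subset D$. Let $\psi$ be smooth, radial and nondecreasing in $|x|$, equal to $|x|^2-R^2$ for $|x|^2\le3R^2$, and constant for $|x|\ge2R$. Define $Z\in C^\infty(\mathbb R)$ by

$$Z(0)=1,\qquad Z(s)=1-\exp(R^{-4}-s^{-2})\ \ (s>0),\qquad Z(s)=Z(-2s)\ \ (s<0).$$

The function $q=-\psi Z(\psi)$ equals a constant $\nu>0$ near $\partial D$. With $y^\dagger=Su_\psi+\Delta q$, we get $g_\psi=q$ and $\zeta=Z(\psi)$. Since $\psi q<0$ on a nonempty open set, $u_\psi$ is not a local minimizer.

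The function $\psi+tq=\psi\,(1-tZ(\psi))$ has a zero set of zero area for every $t$, and so does $q$. For $t\le1$ the design is unchanged. For $t\in(1,\infty]$, define $s\in(0,R^2]$ by $Z(s)=1/t$. The change of design $w$ equals $\beta$ on $[0<\psi<s]$, of area $\pi s$, and $-\beta$ on $[-s/2<\psi<0]$, of area $\pi s/2$. Thus $\int_Dw=\pi\beta s/2$, while $|q|\le s$ on these sets. By (2.2) and (A.3),

$$j(\psi+tq)-j(\psi)\ge(c\beta^2-C\beta)s^2>0.$$

Hence the optimal steps from $\psi$ are exactly those with $t\le1$. By induction, all iterates are positive multiples of functions $\psi+tq$ with $t\le1$. ☐

## 7. Jamming of the numerical algorithm

The starting points in Section 6 are specially chosen. After discretization, the failure is stable under perturbations of both the starting point and the data.

We call $(\psi_n)\subset X_h$ an *admissible run* if, for all $n$,

$$\psi_{n+1}\text{ is a positive multiple of }\cos\alpha_n\,\psi_n+\sin\alpha_n\,g^h_{\psi_n},\quad\alpha_n\in[0,\pi],\qquad j_h(\psi_n)\le j_h(\psi_0).$$

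This notion is invariant under positive rescaling of the iterates. It covers (3.1) with any monotone line search on $j_h$ and any normalization. It also covers the convex combination and gradient descent variants in [4], and nonmonotone rules that compare with the maximum of previous values [9].

**Theorem 7.1.** *Let Assumption 2.1 hold and let $\varepsilon>0$. There is $c_0>0$ such that, for $\beta$ large and $h>0$ small, there exist a nonempty open cone $\mathcal U_h\subset X_h$ and a neighborhood $\mathcal N_h$ of $(y_h^\dagger,\nu)$ in $L^2(D)\times\mathbb R$ with the following property. For all data in $\mathcal N_h$ and every admissible run with $\psi_0\in\mathcal U_h$, the normalized iterates converge, and for every $n$:*

1. *$|j_h(\psi_n)-j_1|<\varepsilon$, whereas $\inf_{X_h}j_h<j_\infty+\varepsilon$;*
2. *$|[\psi_n\,g^h_{\psi_n}<0]|\ge c_0$;*
3. *$|[\psi_n=0]|=0$, and $j_h(\psi_n+tg^h_{\psi_n})<j_h(\psi_n)$ for all sufficiently small $t>0$.*

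By Lemma 4.1, the gap in (1) is positive for small $\varepsilon$, and it is bounded below independently of $\beta$ and $h$. By (2), the stopping test of [1] is never met if its tolerance is below $c_0$. By (3), backtracking succeeds at every iteration.

*Proof.* We may decrease $\varepsilon$ and use $\Psi$, $U$, $g$, $\phi$, $\lambda$ from Section 4. In steps (1) to (3), $j_h$ and $g^h$ refer to the unperturbed data. Put $J=j_h(U)$ and

$$W_\eta=\{\psi\in X_h:\ \|\psi-\Psi\|<\eta,\ j_h(\psi)<J+\eta\}.$$

(1) *The objective determines the direction of $\psi$ on $T$.* Let $\psi_k\in W_{\eta_k}$ with $\eta_k\to0$. Along a subsequence, either $\psi_k$ vanishes on $T$, and we put $\chi=0$, or $\psi_k/\|\psi_k\|_T$ converges on $T$ to a nonzero affine function $\chi$. Since $|[\Psi=0]\setminus T|=0$, in both cases $u_{\psi_k}\to U_\chi$ almost everywhere. Thus $j_h(U_\chi)\le J$, and (4.8) forces $\chi=\phi$. For the whole sequence we conclude that

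$$\psi_k/\|\psi_k\|_T\to\phi\ \text{ on }T,\qquad j_h(\psi_k)\to J,\qquad g^h_{\psi_k}\to g. \tag{7.1}$$

Recall that $(g,\phi)_T=-\lambda$, and let $L=\|g\|+1$. By (7.1), there is $\eta_1\in(0,1)$ such that, whenever $\psi\in W_{2\eta_1}$ and $\gamma\in X_h$ satisfies $\|\gamma-g^h_\psi\|<\eta_1$,

$$(\psi,\phi)_T>0,\qquad(\gamma,\phi)_T\le-\lambda/2,\qquad\|\gamma\|\le L. \tag{7.2}$$

All norms on $X_h$ are equivalent. Decreasing $\eta_1$, we can therefore also ensure the following for such $\psi$ and $\gamma$:

- (a) $|j_h(\psi)-j_1|<\varepsilon-\eta_1$;
- (b) $\psi$ vanishes identically on no triangle, takes both signs in $B_1$, and is at least $c>0$ outside $B_0\cup\dots\cup B_3$;
- (c) $\gamma\le-c$ in $B\setminus B_0$.

(2) *Long steps are rejected.* Let $\alpha_*=\arctan(\eta_1/L)$. We claim that there is $\eta\in(0,\eta_1]$ such that

$$j_h(\cos\alpha\,\psi+\sin\alpha\,\gamma)\ge J+\eta\qquad\text{if }\psi\in W_\eta,\ \ \|\gamma-g^h_\psi\|<\eta,\ \ \alpha\in[\alpha_*,\pi]. \tag{7.3}$$

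Otherwise, take counterexamples with $\eta\to0$. By (7.1), along a subsequence the functions $\cos\alpha\,\psi+\sin\alpha\,\gamma$ converge uniformly to $\cos\bar\alpha\,\Psi+\sin\bar\alpha\,g$, with $\bar\alpha\in[\alpha_*,\pi]$. Lemma 3.1 then gives a compatible $v$ with $j_h(v)\le J$. This contradicts Proposition 5.2.

(3) *Short steps are summable.* Define

$$V(\psi)=\|\psi-\Psi\|+\frac{2L}\lambda(\psi,\phi)_T,$$

and let $\mathcal U_h$ consist of the positive multiples of those $\psi\in W_{\eta/3}$ with $V(\psi)<\eta$. By (b) and Lemma 3.1, $j_h$ is continuous at these points, so $\mathcal U_h$ is open. If $\hat\phi\in X_h$ is any extension of $\phi|_T$, then $u_{\Psi+s\hat\phi}\to U$ almost everywhere as $s\downarrow0$. Hence

$$\Psi+s\hat\phi\in\mathcal U_h\quad\text{for all small }s>0. \tag{7.4}$$

Choose $\mathcal N_h$ so small that perturbing the data changes the objective by less than $\eta/3$ and the sensitivity by less than $\eta$, uniformly over designs. By Lemma 3.2, we may also assume that the perturbed infimum stays below $j_\infty+\varepsilon$.

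Consider an admissible run for data in $\mathcal N_h$, starting in $\mathcal U_h$, and call its sensitivities $\gamma_n$. Then $j_h(\psi_n)<J+\eta$ and $\|\gamma_n-g^h_{\psi_n}\|<\eta$ for all $n$. We prove by induction that the iterates can be scaled so that

$$\psi_n\in W_\eta,\qquad V(\psi_n)<\eta.$$

This holds for $n=0$. If it holds for $n$, then (7.3) forces $\alpha_n<\alpha_*$. We may thus write $\psi_{n+1}=\psi_n+t_n\gamma_n$ with $0\le t_n<\eta_1/L$. It follows that $\psi_{n+1}\in W_{2\eta_1}$, and so $(\psi_{n+1},\phi)_T>0$. By (7.2),

$$\|\psi_{n+1}-\Psi\|\le V(\psi_{n+1})\le V(\psi_n)+Lt_n-\frac{2L}\lambda\cdot\frac\lambda2\,t_n=V(\psi_n)<\eta.$$

This completes the induction. The positive numbers $(\psi_n,\phi)_T$ decrease by at least $\lambda t_n/2$ at step $n$. Hence $\sum t_n<\infty$, and $\psi_n$ converges. Its limit is nonzero by (b).

(4) *Conclusion.* Statement (1) follows from (a) and the choice of $\mathcal N_h$. Statement (2) follows from (b) and (c), with $c_0=|B\setminus(B_0\cup\dots\cup B_3)|$.

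For statement (3), let constants depend on $\psi_n$. Since $\psi_n$ is piecewise affine and vanishes identically on no triangle, $|[|\psi_n|\le s]|=O(s)$. Thus $|\Delta_t|=O(t)$. The Lipschitz function $\psi_n$ changes sign in $B_1$, where $\gamma_n\le-c$, so $\int_{\Delta_t}|\gamma_n|\ge ct$ for small $t$. Inequality (3.2), for the perturbed data, gives strict descent. ☐

**Remark 7.2.** (1) The threshold for $\beta$ is not explicit. The sets $\mathcal U_h$ and $\mathcal N_h$ depend on the mesh, and we claim no lower bound on their size.

(2) The theorem does not cover reinitialization, filtered sensitivities, quasi-Newton directions, or rules that let the objective exceed its starting value.

## 8. Examples

### 8.1. The targets of the original computations

Let $D=(-1,1)\times(0,1)$. Comparison with an inscribed disc gives $S1\ge1/16$ at the center of $D$. Thus Assumption 2.1 holds for $y^\dagger=0.05$ with $\nu=10^{-4}$ or $\nu=2\cdot10^{-3}$. By symmetry it also holds for $y^\dagger=0.05+0.1\sin(\pi x_1)\sin(\pi x_2)$ with $\nu=0$. These are the targets and volume costs of [1, Section 9]. Theorems 6.2 and 7.1 apply to them for large $\beta$. We make no claim for the value $\beta=1$ used there.

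For a constant target, the failure cannot be blamed on the absence of a solution. Let $\bar u$ be the unique minimizer of $j$ over $0\le v\le\beta$. It is compatible with $g_{\bar u}$, and $\bar u=\Delta^2g_{\bar u}=0$ almost everywhere on $[g_{\bar u}=0]$. Hence $\bar u$ is a design, and it is the unique optimal one.

### 8.2. The standard initial guess

The implementation in [1, Sections 8 and 9] works on the unit sphere of $L^2$ and starts from $\psi_0=-1/\|1\|$. It rotates $\psi_n$ towards the normalized sensitivity by a fraction $\kappa_n$ of the angle between them. It takes $\kappa_0=1$. For $n\ge1$, it tries $\kappa_n=\min(1,1.5\,\kappa_{n-1})$ and halves this value until the objective does not increase. It stops when $|[\psi_ng^h_{\psi_n}<0]|\le a$.

**Corollary 8.1.** *Assume that the meshes have no obtuse angle. There is $c_*>0$ such that, for $\beta$ large and $h>0$ small, there is a nonempty open set of data in $L^2(D)\times(0,\infty)$, depending on $\beta$ and on the mesh, with the following property. For every tolerance $a<c_*$, the implementation above never stops, and*

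$$j_h(\psi_n)\ge\inf_{X_h}j_h+c_*\qquad\text{for all }n\ge2.$$

*Proof.* We use the reference data $y^\dagger=S1$, $y_h^\dagger=S_h1$ and $\nu=0$. Then $g_0=-S^21<0$ and $0=j_\infty<j_1$. Take $\varepsilon$ as in Section 4, with also $\varepsilon<j_1/4$.

Let $p=S_h^21$. The stiffness matrix is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative with positive diagonal. Hence $p>0$ at all interior nodes.

We first find $\chi\in\mathcal U_h$ with $\chi=1$ on $\partial D$ and $(\chi,p)=0$. By (4.3) and the convergence $p\to S^21$, we have $(\Psi,p)>0$. Let $N$ be a nodal basis function supported in $B_1\cap[\Psi<0]$. Subtract a positive multiple of $N$ from $\Psi$ so that $(\Psi,p)=0$. This changes $\Psi$ only where it is negative, and it stays negative there. Thus $U$, $g$, (4.5) and the proofs of Proposition 5.2 and Theorem 7.1 are unaffected. Choose the extension $\hat\phi$ to vanish on $\partial D$ and, by adding a multiple of $N$, to be orthogonal to $p$. Then (7.4) provides $\chi$.

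Let $z\in X_h\cap H_0^1(D)$ solve $S_hz=\chi-1$. For small $\tau>0$, the data $(S_h1-\tau z,\ \tau)$ lie in the interior of $\mathcal N_h$. Their sensitivity is

$$g_u^h=S_h^2u-p+\tau\chi .$$

The initial design is $u\equiv\beta$, so $\psi_1$ is the normalization of $(\beta-1)p+\tau\chi$. This function is positive at every node. The next design is therefore empty, with sensitivity $-p+\tau\chi$.

This sensitivity is negative on $\bar B$, so the trial value $\kappa_1=1$ is rejected by Lemma 5.1. Since $(\chi,p)=0$, the value $\kappa_1=1/2$ gives a positive multiple of

$$\frac{(\beta-1)p+\tau\chi}{\|(\beta-1)p+\tau\chi\|}+\frac{-p+\tau\chi}{\|-p+\tau\chi\|}=\frac{\beta\tau}{(\beta-1)\|p\|}\,\big(\chi+O(\tau)\big).$$

For small $\tau$ this lies in $\mathcal U_h$. Its objective is below $j_1+\varepsilon$, hence below that of the empty design, and the step is accepted. Theorem 7.1 now applies to $(\psi_n)_{n\ge2}$. For $n=0,1$ the set $[\psi_ng^h_{\psi_n}<0]$ contains $B$. The claim follows with $c_*=\min(c_0,j_1/2)$.

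For fixed $\tau$, all the conditions used in the first two iterations persist under small perturbations of the data. This gives the open set. ☐

## Appendix A. Finite element estimates

On a convex polygon with quasi-uniform meshes, the following standard estimate holds for $f\in L^2(D)$ [5, Chapter 3]:

$$\|(S-S_h)f\|+h\|\nabla(S-S_h)f\|+h\|(S-S_h)f\|_{L^\infty}\le Ch^2\|f\|. \tag{A.1}$$

**Lemma A.1.** *For $f\in L^2(D)$ and $\xi\in C_c^\infty(D)$,*

$$\|S_hf\|\le C\|f\|_{L^1},\qquad\|S_hf\|_{W^{1,\infty}}\le Ch^{-1/2}\|f\|, \tag{A.2}$$

$$|(f,\xi)|\le C_\xi\big(\|S_hf\|+h\|f\|_{L^1}\big). \tag{A.3}$$

*The first inequality in (A.2), and (A.3), also hold for $h=0$.*

*Proof.* By (A.1), $\|S_hf\|_{L^\infty}\le C\|f\|$. The first inequality follows by duality, since $S_h$ is symmetric.

Next, $\|\nabla(S_hf-I_hSf)\|\le Ch\|f\|$, so the inverse inequality bounds this gradient in $L^\infty$ by $C\|f\|$. Also $\|\nabla I_hSf\|_{L^\infty}\le Ch^{-1/2}\|Sf\|_{C^{0,1/2}}$. This proves the second inequality.

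Finally, $(f,\xi)=(S_hf,-\Delta\xi)+(f,(S-S_h)(-\Delta\xi))$, and (A.3) follows from (A.1). ☐

We also use the interior gradient estimate of Schatz and Wahlbin [11, Theorem 1.2]. Let $B'\subset\subset B''\subset\subset D$ be concentric discs and let $e=(S-S_h)f$. For small $h$,

$$\|e\|_{W^{1,\infty}(B')}\le C\Big(\inf_{\chi\in X_h}\|Sf-\chi\|_{W^{1,\infty}(B'')}+\|e\|_{L^2(B'')}\Big).$$

Take $B'=B_0$, $B''=B(x_0,d/3)$ and $\chi=I_hSf$. Together with (A.1), this gives

$$\|(S-S_h)f\|_{W^{1,\infty}(B_0)}\le Ch\big(\|Sf\|_{C^2(\bar B(x_0,d/2))}+\|f\|\big). \tag{A.4}$$
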